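# Sharp Limits on the Sharpe Ratio of Nash Equilibrium Strategies for a DC Pension Plan with State-Dependent Risk Aversion

Claude

*Autonomous unpublished manuscript*

This paper determines how large the Sharpe ratio of an equilibrium strategy can be in the multiperiod mean-variance pension model of Wang and Chen. Returns are independent over $T\ge2$ periods, $s_t$ is the squared Sharpe ratio of period $t$, wages are deterministic, and the account stays positive under riskless investment. For risk aversion $\gamma_t/x$, we prove that the linear feedback equilibrium has Sharpe ratio below $(\sum_t s_t)^{1/2}$, whatever the coefficients $\gamma_t$ and the contributions. This bound is sharp, and it remains valid for random wages uncorrelated with returns. If risk aversion is only required to be nonincreasing in wealth, every equilibrium with positive wealth has Sharpe ratio at most $(\prod_{t\le T-2}(1+s_t)-1+s_{T-1})^{1/2}$. For any prescribed $s_t$, we attain this second bound exactly, using an arbitrage-free market with one risky asset and a risk aversion with one downward jump at each date. The construction also gives exponentially growing Sharpe ratios in every arbitrage-free i.i.d. market with one risky asset, a nonzero risk premium, and finitely many outcomes.

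## 1. Introduction

The member of a defined contribution (DC) pension plan carries the investment risk, so the trade-off between the mean and the variance of the retirement balance is a basic measure of a strategy. Li and Ng [1] found the best possible trade-off. If returns are independent and $s_t$ is the squared Sharpe ratio of period $t$, the largest squared Sharpe ratio over $T$ periods is $\prod_t(1+s_t)-1$. The strategy attaining it requires precommitment. Following Strotz [2], Basak and Chabakauri [3] and Björk and Murgoci [4] study instead a Nash equilibrium among the investor's successive selves. With constant risk aversion, its squared Sharpe ratio is only $\sum_t s_t$.

Björk et al. [5] and Wu [6] let risk aversion be inversely proportional to wealth, and Hu et al. [7] let its reciprocal be affine. Wang and Chen [8] add wage contributions and obtain an explicit equilibrium for risk aversion $\gamma_t/x$, with an arbitrary positive schedule $\gamma_t$. They motivate this formula by the principle that a richer investor is less risk averse. Their model thus raises two questions. How much of the gap between the sum and the product can be closed by choosing the schedule? How much can be closed by keeping the principle and changing the formula?

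The closest work on the first question is by van Staden et al. [9, 10]. They compare constant and inverse-wealth risk aversion, analytically in tractable cases and numerically, and report that the latter gives the poorer trade-off. Bensoussan et al. [11] show that a short-selling constraint can improve an equilibrium, and that holding only the bond can sometimes do better than either equilibrium. On the second question, Cui et al. [12] identify the state-dependent trade-off that makes the precommitment strategy time-consistent. The corresponding risk tolerance falls as wealth rises and can become negative, so it violates the principle. The piecewise linear tolerance of Cui et al. [13] also falls with wealth below its target. We know of no earlier sharp bound, or exponential example, for general nonincreasing risk aversion.

The contributions of this paper are as follows. Wages are deterministic unless stated otherwise, and the account is assumed to stay positive under riskless investment.

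(1) No schedule $\gamma_t$ closes any of the gap. The equilibrium of [8] has Sharpe ratio strictly below $(\sum_t s_t)^{1/2}$, and this is the exact supremum (Theorem 6). The bound survives uncorrelated wage risk but can fail for correlated wages.

(2) Nonincreasing risk aversion can close almost all of the gap. Among equilibria with positive wealth, and over markets with given $s_t$, the largest Sharpe ratio is exactly
$$\Big(\prod_{t=0}^{T-2}(1+s_t)-1+s_{T-1}\Big)^{1/2}$$
(Theorems 7 and 11). Only the last period fails to compound.

(3) Exponential growth does not need a specially designed market. It can be achieved in every regular i.i.d. market with one risky asset, in the sense of Definition 8 (Theorem 12). In the symmetric binomial market the squared Sharpe ratio can be at least $e^{-1}(1+s)^T-8$.

In our construction, a self whose wealth exceeds a threshold takes very large risks, and earlier selves therefore keep wealth below that threshold. Disciplining oneself by a penalty is an idea of Strotz [2], and the resulting positions resemble the bold play of Dubins and Savage [14]. Here the penalty comes from the later selves' own optimal choices.

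Section 2 formulates the model, and Section 3 gives the two bounds and the construction. Section 4 treats special cases, Section 5 gives a numerical illustration, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Model Formulation

Fix $T\ge2$. There are $n$ risky assets with excess return vector $\mathbf P_t$ and a riskless asset with deterministic gross return $r_t>0$. With wage $Y_t$, contribution rate $c$, and risky holdings $\mathbf u_t$, the account follows
$$X_{t+1}=r_t(X_t+cY_t)+\mathbf P_t'\mathbf u_t,\qquad X_0=x_0. \tag{1}$$

*Assumption 1.* The vectors $\mathbf P_t$ are independent and square integrable, with means $\mathbf m_t\ne0$ and positive definite covariance matrices $\Sigma_t$.

*Assumption 2.* Wages are deterministic, except in Special Cases 2 and 3. The path $\bar x_t$ obtained from (1) with $\mathbf u\equiv0$ satisfies $\bar x_t>0$ for $t<T$.

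The positivity condition is automatic if $x_0>0$ and $cY_t\ge0$, but withdrawals are also allowed. Put
$$s_t=\mathbf m_t'\Sigma_t^{-1}\mathbf m_t,\qquad S=\sum_{t=0}^{T-1}s_t,\qquad \xi_t=\mathbf m_t'\Sigma_t^{-1}\mathbf P_t .$$
The random variable $\xi_t$ has mean $s_t$ and variance $s_t$.

At time $t$ and wealth $x>0$, the investor maximizes $\mathrm E[X_T]-\gamma_t(x)\operatorname{Var}[X_T]$, where $\gamma_t(x)\in(0,\infty)$. To remove interest and contributions, set $R_t=\prod_{j=t}^{T-1}r_j$, $Z_t=R_t(X_t-\bar x_t)$, and $\mathbf w_t=R_{t+1}\mathbf u_t$. Then
$$Z_{t+1}=Z_t+\mathbf P_t'\mathbf w_t,\qquad Z_0=0,\qquad Z_T=X_T-\bar x_T .$$
Wealth is positive exactly when $Z_t>\zeta_t:=-R_t\bar x_t$. We call $\lambda_t(z)=1/(2\gamma_t(\bar x_t+z/R_t))$ the *risk tolerance*.

A *strategy* is a family of Borel maps $\mathbf w_t:\mathbb R\to\mathbb R^n$ under which wealth is square integrable from every initial state and after every first position. Linear growth is sufficient. Let $g_t(z)$ and $V_t(z)$ denote the mean and the variance of $Z_T$ given $Z_t=z$. If the investor chooses $\mathbf w$ at $(t,z)$ and follows the strategy afterwards, his objective is equivalent to
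$$J_t(z,\mathbf w)=2\lambda_t(z)\,\mathrm E[Z_T]-\operatorname{Var}[Z_T]. \tag{2}$$

*Definition 3.* A strategy is an *equilibrium* if $\mathbf w_t(z)$ maximizes $J_t(z,\cdot)$ for all $t<T$ and all $z>\zeta_t$. It is *solvent* if, starting from $x_0$, it gives $X_t>0$ almost surely for all $t<T$. Its *Sharpe ratio* is
$$\mathrm{SR}=\frac{\mathrm E[X_T]-\bar x_T}{\sqrt{\operatorname{Var}[X_T]}}.$$

*Remark 4.* As in [8, Theorem 12], optimality is required at every positive wealth level. When returns have densities, the equilibria we construct are also optimal at almost every nonpositive level. Our Sharpe ratio is the usual one. The index in [8, (40)] divides by the variance and leaves contributions out of the benchmark.

The following lemma is essentially the bound of Li and Ng [1]. Write $\Pi_t=\prod_{j=t}^{T-1}(1+s_j)$.

**Lemma 5.** *Start from $Z_t=z$ with position $\mathbf w$, continue with any strategy, and let $\sigma^2=\operatorname{Var}[Z_T]$. Then*
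$$|\mathrm E[Z_T]-z|\le\sqrt{\Pi_t-1}\;\sigma,\qquad \mathrm E[(\mathbf P_t'\mathbf w)^2]\le\Pi_t\Pi_{t+1}\sigma^2 .$$

*Proof.* If $\mathbf m_j'\mathbf w=y$, then $\mathbf w'\Sigma_j\mathbf w\ge y^2/s_j$. Hence, for every number $d$,
$$\mathrm E[(d+\mathbf P_j'\mathbf w)^2]\ge(d+y)^2+y^2/s_j\ge d^2/(1+s_j).$$
Iteration gives $\mathrm E[(Z_T-\ell)^2]\ge \mathrm E[(Z_j-\ell)^2]/\Pi_j$ for every constant $\ell$ and every $j\ge t$. Put $G=\mathrm E[Z_T]-z$. The choice $j=t$, $\ell=z+\Pi_tG/(\Pi_t-1)$ gives the first inequality. The choice $j=t+1$, $\ell=z$ then gives the second. $\square$

## 3. Sharp Bounds on the Equilibrium Sharpe Ratio

### 3.1. Affine Risk Tolerance

Suppose that the continuation strategy has
$$g_{t+1}(z)=\alpha_{t+1}z+g_{t+1}(0),\qquad V_{t+1}(z)=A_{t+1}z^2+2B_{t+1}z+V_{t+1}(0),$$
with $\alpha_{t+1}>0$ and $A_{t+1}\ge0$. Put $K_{t+1}=\alpha_{t+1}^2+A_{t+1}$ and $N_t=K_{t+1}+s_tA_{t+1}$. In one-step formulas we drop the subscripts of $\alpha,A,B,K,N$, and $s$.

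For a given value $\mathbf m_t'\mathbf w=sp$, the variance is uniquely minimized by $\mathbf w=p\Sigma_t^{-1}\mathbf m_t$. We call the scalar $p$ the *position*. It gives $Z_{t+1}=z+p\xi_t$ and
$$\mathrm E[Z_T]=g_{t+1}(z+sp),\qquad \operatorname{Var}[Z_T]=V_{t+1}(z+sp)+Ksp^2 . \tag{3}$$
Thus $J_t(z,p)=J_t(z,0)+2s(\alpha\lambda_t(z)-Az-B)p-sNp^2$, whose unique maximizer is
$$p_t(z)=\frac{\alpha\lambda_t(z)-Az-B}{N}. \tag{4}$$
Substitution in (3) gives
$$V_t(z)=V_{t+1}(z)+\frac{s}{N}\big[\alpha^2\lambda_t(z)^2-(Az+B)^2\big]. \tag{5}$$
If $\lambda_t(z)=\mu_t+\epsilon_tz$ with $\epsilon_t\ge0$, the form of $g$ and $V$ is preserved, and
$$\alpha_t=\frac{\alpha(K+s\alpha\epsilon_t)}{N},\qquad A_t=\frac{AK+s\alpha^2\epsilon_t^2}{N},\qquad B_t=\frac{BK+s\alpha^2\epsilon_t\mu_t}{N}. \tag{6}$$

Starting from $\alpha_T=1$ and $A_T=B_T=0$, these formulas define the *affine equilibrium*. The strategy of [8, Theorem 12] is the case
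$$\mu_t=\frac{\bar x_t}{2\gamma_t},\qquad \epsilon_t=\frac1{2\gamma_tR_t}.$$
The coefficients called $\alpha_t$ and $K_t$ there are our $R_t\alpha_t$ and $R_t^2K_t$, so the ratio $\alpha_t^2/K_t$ is the same in both notations.

**Theorem 6.** *Let $\lambda_t(z)=\mu_t+\epsilon_tz$ with $\mu_t>0$ and $\epsilon_t\ge0$. The affine equilibrium satisfies*
$$\mathrm{SR}\le\Big(\sum_{t=0}^{T-1}s_t\,\frac{\alpha_{t+1}^2}{K_{t+1}}\Big)^{1/2}\le\sqrt S . \tag{7}$$
*For $\gamma_t(x)=\gamma_t/x$ we have $\mathrm{SR}<\sqrt S$, and the supremum over positive schedules $(\gamma_t)$ equals $\sqrt S$. If returns are bounded, solvent affine equilibria approach this supremum.*

*Proof.* See Appendix A. $\square$

A constant tolerance $\mu$ gives $p_t=\mu$, excess mean $S\mu$, and variance $S\mu^2$. Therefore, whenever the strategy of [8] earns more on average than riskless investment, a constant risk aversion equilibrium has the same mean and strictly smaller variance.

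### 3.2. Nonincreasing Risk Aversion

Put $Q=\prod_{t=0}^{T-2}(1+s_t)$. The precommitment bound on the squared Sharpe ratio is $Q-1+Qs_{T-1}$.

**Theorem 7.** *If $\gamma_{T-1}(\cdot)$ is nonincreasing, every solvent equilibrium satisfies*
$$\mathrm{SR}\le\sqrt{Q-1+s_{T-1}} . \tag{8}$$

*Proof.* Write $s=s_{T-1}$, $Z=Z_{T-1}$, and $\Lambda=\lambda_{T-1}(Z)$. By (4) and solvency, $Z_T=Z+\Lambda\xi_{T-1}$. Since $\Lambda$ is a nondecreasing function of $Z$, we have $\operatorname{Cov}(Z,\Lambda)\ge0$. Hence
$$\operatorname{Var}[Z_T]=\operatorname{Var}[Z+s\Lambda]+s\,\mathrm E[\Lambda^2]\ge\operatorname{Var}[Z]+s\,(\mathrm E[\Lambda])^2 .$$
Lemma 5 with horizon $T-1$ gives
$$\mathrm E[Z_T]=\mathrm E[Z]+s\,\mathrm E[\Lambda]\le\sqrt{(Q-1)\operatorname{Var}[Z]}+s\,\mathrm E[\Lambda].$$
The Cauchy–Schwarz inequality yields (8). $\square$

### 3.3. Attaining the Bound

For the constructions we take $n=1$, so that $\xi_t$ is a rescaled excess return. Let $b_t=\operatorname{ess\,sup}\xi_t$, and note that $b_t>s_t$.

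*Definition 8.* A market with one risky asset is *regular* if every $\xi_t$ is bounded and takes negative values with positive probability, and one of the following holds:

(a) every $\xi_t$ has finite support;

(b) every $\xi_t$ has a density that is bounded away from zero on some interval with right endpoint $b_t$.

A regular market is arbitrage-free. Moreover, there is $\kappa>0$ such that
$$\mathbb P\big(\xi_t>(1-y)b_t\big)\ge\kappa y,\qquad 0<y\le1 . \tag{9}$$

*Definition 9.* A *plan* consists of affine positions $\bar p_t(z)$ and thresholds $a_t\ge0$, for $t<T$, such that each date is of one of two types.

(i) *Free.* For some constant tolerance $\mu_t>0$, the position $\bar p_t$ is the best response (4) to the later positions of the plan. If $t\le T-2$, we also require $z+\bar p_t(z)\xi_t\le a_{t+1}$ almost surely for all $z\le a_t$.

(ii) *Capped.* Here $t\le T-2$, $a_t\le a_{t+1}$, and $\bar p_t(z)=(a_{t+1}-z)/b_t$.

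At a capped date, the investor takes the largest position that cannot carry him over the next threshold. Every plan can be realized by an equilibrium.

**Proposition 10.** *Consider a plan in a regular market. There are constants $0<\mu_t<M_t$ such that, for the nondecreasing tolerance*
$$\lambda_t(z)=\begin{cases}\mu_t,& z\le a_t,\\ M_t(1+z-a_t),& z>a_t,\end{cases} \tag{10}$$
*some equilibrium generates from $Z_0=0$ the same wealth process as the plan. Each position along this process is the unique best response. In case (b) of Definition 8, the equilibrium can be chosen to maximize (2) at all real $z$ outside a Lebesgue null set, and no strategy started at $Z_0=0$ enters this set with positive probability.*

*Proof.* See Appendix B. $\square$

The precommitment position of [1] has the form $(a-z)/(1+s_t)$. It is therefore a capped position when $b_t=1+s_t$.

**Theorem 11.** *(a) In every regular market with $b_t=1+s_t$ for $t\le T-2$, there are nonincreasing functions $\gamma_t(\cdot)$ and a solvent equilibrium with $\mathrm{SR}=\sqrt{Q-1+s_{T-1}}$.*

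*(b) For any positive $s_0,\dots,s_{T-1}$ and any $G>0$, there is such a market with three outcomes per period, in which the equilibrium in (a) can also be chosen to satisfy $\mathrm E[X_T]=\bar x_T+G$.*

*Proof.* Fix $a>0$ and take $a_t=a$ for all $t$. Cap all dates $t\le T-2$, and let the last date be free with $\mu_{T-1}=a/Q$. Under this plan,
$$Z_t=a\Big(1-\prod_{j<t}U_j\Big)\quad(t\le T-1),\qquad U_j=1-\frac{\xi_j}{1+s_j}.$$
Since $\mathrm E[U_j]=\mathrm E[U_j^2]=1/(1+s_j)$, the variable $Z_{T-1}$ has mean $a(Q-1)/Q$ and variance $a^2(Q-1)/Q^2$. Adding the last period gives
$$\mathrm E[Z_T]=\frac aQ\,(Q-1+s_{T-1}),\qquad \operatorname{Var}[Z_T]=\frac{a^2}{Q^2}\,(Q-1+s_{T-1}).$$
By Proposition 10, an equilibrium has this wealth process. If $\xi_j\ge-\eta$ for all $j$, then $0\le U_j\le1+\eta$. The equilibrium is therefore solvent as soon as
$$a\big((1+\eta)^T-1\big)<\min_{t<T}R_t\bar x_t . \tag{11}$$
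Taking $a$ small proves (a).

For (b), take $a=GQ/(Q-1+s_{T-1})$. Choose $\eta>0$ so that (11) holds and $\eta^2<s_t(1+s_t)$ for all $t$. With $D=(1+s_t)^2-\eta^2$, let
$$\mathbb P(\xi_t=\pm\eta)=\frac{1+s_t\pm\eta}{2D},\qquad \mathbb P(\xi_t=1+s_t)=\frac{s_t(1+s_t)-\eta^2}{D}.$$
These probabilities are positive and sum to one, and they give $\mathrm E[\xi_t]=\operatorname{Var}[\xi_t]=s_t$. Any positive multiple of $\xi_t$ can serve as the excess return. $\square$

The model of [8] specifies only the first two moments of returns. Theorem 11 shows that (8) is the best bound that can be stated in terms of the $s_t$.

## 4. Special Cases

*Special Case 1.* Returns are identically distributed, and their law is given in advance. Write $s=s_t$ and $b=b_t$.

**Theorem 12.** *In a regular i.i.d. market, for every $T\ge2$, there are nonincreasing functions $\gamma_t(\cdot)$ and a solvent equilibrium with $\mathrm{SR}>0$ that satisfies the following.*

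*(a) If $b\ge1+s$, then $\mathrm{SR}^2\ge(s/b)^2\vartheta^{\,T-1}$, where $\vartheta=1/\mathrm E[(1-\xi_0/b)^2]>1$.*

*(b) If $b<1+s$, then*
$$\mathrm{SR}^2\ge\max\Big\{s\Phi_T,\ \frac{b^2}{s}(\Phi_T-2)\Big\},\qquad \Phi_T=e^{-(b-s)^2/s}(1+s)^{T-2}.$$

*Proof.* See Appendix C. $\square$

In case (b), the equilibrium is within a factor independent of $T$ of the precommitment bound. This case includes every arbitrage-free binomial market, since a two-point law with lower value $\underline b<0$ satisfies $(b-s)(s-\underline b)=s$, so that $b-s<1$.

In the symmetric binomial market, $\xi_t=s\pm\sqrt s$ with $s<1$. Then $(b-s)^2/s=1$ and $(1+s)^2<b^2/s<4$. Hence
$$\mathrm{SR}^2\ge e^{-1}(1+s)^T-8 .$$

*Special Case 2.* Wages are random with $Y_{t+1}=q_tY_t$. The pairs $(\mathbf P_t,q_t)$ are independent and square integrable, and $q_t>0$ is uncorrelated with $\mathbf P_t$. This is the first special case of [8]. We compute $\bar x_t$ from expected wages and keep the condition $\bar x_t>0$.

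**Corollary 13.** *In this case, the equilibrium of [8, Theorem 16] satisfies (7) and $\mathrm{SR}<\sqrt S$.*

*Proof.* We use the notation of [8]. By Theorem 16 there, terminal wealth has mean $\alpha_0x_0+\beta_0cY_0$ and second moment $K_0x_0^2+F_0x_0cY_0+D_0c^2Y_0^2$. In the recursions (11), (13), and (27)–(29) of [8], the coefficients $\alpha,\beta,K,F$ depend on wages only through the means $\mathrm E[q_t]$. Furthermore, $D_T=0$, and $D_t$ is the sum of $D_{t+1}\mathrm E[q_t^2]$ and terms that depend on wages only through these means.

Let $D_t^0$ be the coefficient obtained when every $q_j$ is replaced by its mean. It is a second moment, so $D_t^0\ge0$. Thus
$$D_t-D_t^0=(D_{t+1}-D_{t+1}^0)\,\mathrm E[q_t^2]+D_{t+1}^0\operatorname{Var}[q_t]\ge0$$
by backward induction. Wage risk leaves the mean unchanged and cannot reduce the variance, so the claim follows from Theorem 6. $\square$

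*Special Case 3.* Correlated wages can break both bounds. Let $T=2$, $n=1$, $r_0=r_1=r$, and $x_0,c,Y_0>0$. Suppose that $\xi_0$ is bounded with $b_0<1+s_0$. Put $k=r(x_0+cY_0)$ and $\omega=k/(1+s_0)$. Let $cY_1=\bar y+\omega\xi_0$, with $\bar y$ large enough to make the wage positive.

The trade $P_0u_0=-\omega\xi_0$ hedges the wage and secures $r(k+\bar y)$, which is now the riskless benchmark. Take instead $P_0u_0=(\eta-\omega)\xi_0$, and let $\gamma_1(x)=1/(2\varepsilon x)$. With $U_t=1-\xi_t/(1+s_t)$, we have $X_1=kU_0+\eta\xi_0$, and the excess payoff is $r\eta\xi_0+\varepsilon X_1\xi_1$. Its mean is affine and increasing in $\eta$. Since $\mathrm E[U_0\xi_0]=0$, its variance is
$$s_0\big[r\eta+\varepsilon s_1(\eta-\omega)\big]^2+\varepsilon^2s_1\big(k^2\mathrm E[U_0^2]+\eta^2\mathrm E[\xi_0^2]\big).$$
This convex quadratic has positive derivative at $\eta=\varepsilon\omega(1+s_1)/r$. That value of $\eta$ is therefore the equilibrium choice of [8] for some $\gamma_0>0$.

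For small $\varepsilon$ we have $X_1>0$. As $\varepsilon\to0$, the excess payoff divided by $\varepsilon k(1+s_1)$ converges in $L^2$ to $1-U_0U_1$. Hence $\mathrm{SR}^2\to(1+s_0)(1+s_1)-1>s_0+s_1$.

## 5. Numerical Illustration

Let the excess return be uniform on $[-0.2,\,0.4]$ in every period. Then $s=1/3$ and $b=4/3=1+s$, so Theorem 11(a) applies. Table 1 compares the three exact limits.

**Table 1:** Squares of the best Sharpe ratios in the uniform market.

| $T$ | Affine equilibrium with $\gamma_t/x$ (supremum) | Nonincreasing risk aversion (attained) | Precommitment |
|---|---|---|---|
| 2 | 0.67 | 0.67 | 0.78 |
| 5 | 1.67 | 2.49 | 3.21 |
| 10 | 3.33 | 12.65 | 16.76 |
| 20 | 6.67 | 235.84 | 314.34 |

The first inequality in (7) can also be evaluated from published coefficients. For $T=10$ and $\gamma=0.5$, Table 1 of [8] gives $\sum_{t=1}^{10}\alpha_t^2/K_t\approx9.52$. With deterministic or uncorrelated wages, the Sharpe ratio of that strategy is thus at most about $\sqrt{9.52\,s}$, for every contribution rate $c\ge0$.

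## 6. Conclusion

With deterministic wages, the equilibrium of Wang and Chen cannot be tuned to reach the Sharpe ratio of constant risk aversion. This limit comes from the affine form of the risk tolerance. Under the weaker requirement that risk aversion be nonincreasing in wealth, the exact limit over markets with given $s_t$ is $\sqrt{Q-1+s_{T-1}}$, and a solvent equilibrium attains it.

Our examples use one risky asset, bounded returns, and a discontinuous risk aversion that depends on the market and the horizon. In a fixed market they secure solvency by making the expected gain small. We do not claim that their equilibria are unique. It remains open whether smooth families such as $\gamma_t/x^p$, with $0<p<1$, obey the bound $\sqrt S$, and whether exponential growth is possible with unbounded returns.

## Appendix

### A. Proof of Theorem 6

By (6) and backward induction, $\alpha_t>0$, $A_t\ge0$, and $B_t\ge0$. Consequently, every $V_t$ is nondecreasing on $[0,\infty)$. Put $S_t=\sum_{j=t}^{T-1}s_j\alpha_{j+1}^2/K_{j+1}$. We prove by backward induction that
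$$g_t(z)\le\sqrt{S_tV_t(z)}\qquad\text{for all }z\le0. \tag{A.1}$$
This holds at $t=T$, where $g_T(z)=z$. Assume it at $t+1$, fix $z\le0$, and let $p=p_t(z)$ and $y=z+sp$.

If $y\le0$, then (3) gives
$$g_t(z)=g_{t+1}(y)\le\sqrt{S_{t+1}V_{t+1}(y)}\le\sqrt{S_tV_t(z)} .$$

If $y>0$, then $sp\ge y$ and $V_{t+1}(y)\ge V_{t+1}(0)$. By (3), $V_t(z)\ge V_{t+1}(0)+Ky^2/s$. The induction hypothesis at $0$ and the Cauchy–Schwarz inequality give
$$g_t(z)=g_{t+1}(0)+\alpha y\le\sqrt{S_{t+1}}\sqrt{V_{t+1}(0)}+\sqrt{\frac{s\alpha^2}{K}}\sqrt{\frac{Ky^2}{s}}\le\sqrt{S_tV_t(z)} .$$
This proves (A.1).

We also have $V_0(0)>0$. Otherwise Lemma 5 would force all positions along the path to vanish, whereas $p_{T-1}(0)=\mu_{T-1}>0$. Taking $t=0$ and $z=0$ in (A.1) therefore gives (7). For $\gamma_t(x)=\gamma_t/x$ we have $A_{T-1}=s_{T-1}\epsilon_{T-1}^2>0$, so $S_0<S$.

For sharpness, take $\gamma_t=\bar x_t/(2\tau)$ and let $\tau\downarrow0$. Then $\mu_t=\tau$ and $\epsilon_t=O(\tau)$. By (6), $\alpha_t=1+O(\tau)$ and $A_t,B_t=O(\tau^2)$. Equations (3)–(5) give
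$$g_0(0)=S\tau+O(\tau^2),\qquad V_0(0)=S\tau^2+O(\tau^3).$$
Hence $\mathrm{SR}\to\sqrt S$. If returns are bounded, then $Z_t=O(\tau)$ uniformly, so the equilibrium is solvent for small $\tau$. $\square$

### B. Proof of Proposition 10

By Lemma 5 there is a constant $\Gamma$, depending only on the $s_t$, such that every first position $p$ and every continuation strategy satisfy
$$|\mathrm E[Z_T]-z|\le\Gamma\sigma,\qquad |p|\le\Gamma\sigma,\qquad\text{where }\sigma^2=\operatorname{Var}[Z_T]. \tag{B.1}$$
Consequently, for a tolerance $\lambda>0$ and a constant $C\ge0$,
$$J_t(z,p)\ge2\lambda z-C\quad\Longrightarrow\quad\sigma\le2\lambda\Gamma+\sqrt C . \tag{B.2}$$

Bars denote quantities computed with the plan as continuation. In particular, $\bar J_t(z,p)$ is the objective for tolerance $\mu_t$, and it is a strictly concave quadratic in $p$. Every $\bar g_t$ has positive slope. Indeed, the slope is multiplied by $K/N$ at a free date and by $1-s_t/b_t$ at a capped date.

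**Step 1: Constants determined by the plan.** We choose intervals $I_t=[d_t,a_t]$ and numbers $L_t\ge0$ forward in time. Start with $d_0<\zeta_0$ and $L_0=0$. Suppose that $I_t$ has been chosen, where $t\le T-2$.

If date $t$ is capped, choose $\mu_t>0$ so large that $\bar J_t(z,\cdot)$ is strictly increasing on $(-\infty,\bar p_t(z)]$ for all $z\in I_t$. This is possible by (4). If date $t$ is free, $\mu_t$ is given by the plan.

For a given continuation strategy, call $p$ *competitive* at $z\in I_t$ if $J_t(z,p)\ge\bar J_t(z,\bar p_t(z))$. By (B.1) and (B.2), there is $\rho_t>0$, independent of the continuation strategy, such that every competitive position satisfies
$$|p|\le\rho_t,\qquad|\mathrm E[Z_T]|\le\rho_t .$$
Enlarge $\rho_t$ so that $|\bar p_t|\le\rho_t$ on $I_t$. Choose
$$d_{t+1}<\min\{\zeta_{t+1},\ d_t-\rho_t\|\xi_t\|_\infty\}.$$
Let $\Delta_t$ be the maximum of $|\partial_p\bar J_t|$ on $I_t\times[-\rho_t,\rho_t]$. Let $\Psi_t$ be the maximum of $\bar V_{t+1}(z')+(\bar g_{t+1}(z')-\ell)^2$ over $d_{t+1}\le z'\le a_t+\rho_t\|\xi_t\|_\infty$ and $|\ell|\le\rho_t+\mu_t$. With $\kappa$ from (9), choose
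$$L_{t+1}>\Psi_t+\Delta_t\rho_t/\kappa . \tag{B.3}$$

**Step 2: The induction hypothesis.** Backward in time, we construct $M_t$ and a Borel position $p_t$ of linear growth with the following properties.

(H1) On $I_t$, the position $p_t=\bar p_t$ is the unique best response, and $(g_t,V_t)=(\bar g_t,\bar V_t)$.

(H2) On $(a_t,\infty)$, the position $p_t$ is a best response, $V_t\ge L_t$, and $g_t(z)\ge z$.

(H3) The function $V_t$ is bounded on every half-line $(-\infty,a]$.

In the finite support case, $p_t$ will also be semialgebraic. At $t=T-1$, take $p_t=\lambda_t$ and choose $M_t>\mu_t$ with $s_tM_t^2\ge L_t$. All the properties hold. Now assume them at the dates after $t$.

**Step 3: States $z\in I_t$.** The position $\bar p=\bar p_t(z)$ sends $Z_{t+1}$ into $I_{t+1}$. By (H1) at $t+1$, it gives the same mean and variance as under the plan. In particular, $J_t(z,\bar p)=\bar J_t(z,\bar p)$. It remains to show that no other position is competitive.

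Let $p$ be competitive, and let $\mathcal O=\{z+p\xi_t>a_{t+1}\}$. Outside $\mathcal O$ we have $Z_{t+1}\in I_{t+1}$. For every square integrable $X$ and every number $\ell$,
$$2\mu_t\mathrm E[X]-\operatorname{Var}[X]\ge2\mu_t\ell-\mu_t^2-\mathrm E[(X-\ell)^2],$$
with equality when $\ell=\mu_t+\mathrm E[X]$. Take $\ell=\mu_t+\mathrm E[Z_T]$. Apply the equality to $Z_T$, and apply the inequality to the terminal value $\bar Z_T$ obtained by choosing $p$ and then following the plan. Conditional on $Z_{t+1}$, the two terminal values have the same mean and variance outside $\mathcal O$. On $\mathcal O$ we use (H2) and the definition of $\Psi_t$. This gives
$$\bar J_t(z,p)-J_t(z,p)\ge\mathrm E[(Z_T-\ell)^2]-\mathrm E[(\bar Z_T-\ell)^2]\ge(L_{t+1}-\Psi_t)\,\mathbb P(\mathcal O)\ge0 . \tag{B.4}$$

At a free date, $\bar p$ is the unique maximizer of $\bar J_t(z,\cdot)$, so (B.4) forces $p=\bar p$.

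At a capped date, (B.4) and the choice of $\mu_t$ exclude $p<\bar p$. If $p>\bar p\ge0$, then $\mathcal O=\{\xi_t>b_t\bar p/p\}$, and (9) gives $\mathbb P(\mathcal O)\ge\kappa(p-\bar p)/\rho_t$. By (B.3) and (B.4),
$$J_t(z,p)\le\bar J_t(z,\bar p)+(p-\bar p)\Big[\Delta_t-\frac{\kappa(L_{t+1}-\Psi_t)}{\rho_t}\Big]<\bar J_t(z,\bar p),$$
which is a contradiction. This proves (H1).

**Step 4: States $z>a_t$.** Put $h=1+z-a_t>1$. The positive constants $C_i$ below depend on the continuation already constructed, but not on $z$ or $M_t$. By (H2), (H3), and (B.1),
$$g_{t+1}(z')\ge z'-C_0\qquad\text{for all }z'\in\mathbb R. \tag{B.5}$$
By linear growth, $\mathrm E[Z_T^2]$ is at most a constant multiple of $(h+|p|)^2$.

We first find $C_1$ such that the mean and variance of $Z_T$ are continuous in $p$ on $\{|p|\ge C_1h\}$.

- If $\xi_t$ has a density, any $C_1>0$ works. The density of $z+p\xi_t$ has bounded support and is continuous in $L^1$ at every $p\ne0$, while $g_{t+1}$ and $V_{t+1}$ are locally bounded.
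- If the supports are finite, then $g_{t+1}$ and $V_{t+1}$ are semialgebraic. They therefore have only finitely many discontinuities [15]. For large $C_1$, every point $z+p\xi_t$ with $\xi_t\ne0$ lies outside a bounded interval containing these discontinuities. An outcome $\xi_t=0$ contributes a term independent of $p$.

Choose $C_2$ so large that, for all $z>a_t$,
$$C_2h\ge z+\Gamma\sqrt{L_t},\qquad\text{and}\qquad |p|\le C_1h\ \Longrightarrow\ \mathrm E[Z_T]\le C_2h .$$
By (B.5), there is $C_3$ such that the position $p^*=C_3h$ has
$$\mathrm E[Z_T]\ge z+s_tp^*-C_0\ge(C_2+1)h .$$
Its variance is at most $C_4h^2$. Now fix $M_t>\max\{\mu_t,C_4/2\}$. Since $\lambda_t(z)=M_th$, we obtain
$$J_t(z,p^*)>2\lambda_t(z)\,C_2h\ge2\lambda_t(z)\,z .$$

Consider any $p$ with $J_t(z,p)\ge J_t(z,p^*)$. It has $\mathrm E[Z_T]>C_2h$. Therefore $|p|>C_1h$ and $\mathrm E[Z_T]\ge z$, and (B.1) gives $\operatorname{Var}[Z_T]\ge L_t$. By (B.1) and (B.2), it also satisfies $|p|\le2\Gamma^2M_th$.

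The maximization thus reduces to the compact set $C_1h\le|p|\le2\Gamma^2M_th$, on which $J_t(z,\cdot)$ is continuous. Let $p_t(z)$ be the largest maximizer. It has linear growth. It is Borel because, after rescaling $p$ by $h$, maxima over closed subintervals are suprema over fixed countable sets. In the finite support case it is semialgebraic by the Tarski–Seidenberg theorem [15]. This proves (H2).

**Step 5: States $z<d_t$.** These states have negative wealth, so Definition 3 allows us to set $p_t=0$. Then $V_t=V_{t+1}$ there, and (H3) follows because $V_t$ is locally bounded. This completes the induction.

In the density case we can make a better choice. Almost every $z<d_t$ is a Lebesgue point of both $g_{t+1}$ and $V_{t+1}+g_{t+1}^2$. At such a point, $J_t(z,\cdot)$ is continuous at $p=0$ as well, by dominated convergence, and hence on all of $\mathbb R$. By (H3) and (B.5), $J_t(z,0)\ge2\mu_tz-C$ with $C$ independent of $z<d_t$. By (B.1) and (B.2), maximizers exist, and their sizes and terminal variances are bounded uniformly in $z$.

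Take the largest maximizer on a Borel set of such points of full measure, and take $p_t=0$ on the remaining null set. Property (H3) is preserved, so the induction is unaffected. The union of the exceptional null sets does not contain $0$. A zero position leaves $Z$ unchanged, and a nonzero position gives it a conditional density. Hence no strategy started at $0$ enters this union with positive probability.

Finally, $d_t<\zeta_t$, so (H1) and (H2) cover all positive wealth levels, and the strategy is an equilibrium. Since $0\in I_0$, its wealth process stays in the intervals $I_t$ and coincides with that of the plan. $\square$

### C. Proof of Theorem 12

Both plans below depend on two parameters $a,\tau>0$. Multiplying $a$ and $\tau$ by a common factor multiplies the bounded process $Z$ by that factor and leaves the Sharpe ratio unchanged. Solvency can therefore be arranged at the end. By Proposition 10, it suffices to find plans with the stated Sharpe ratios.

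(a) Take $a_t=a$ for all $t$. Cap all dates $t\le T-2$, and let the last date be free with tolerance $\tau$. Then $Z_{T-1}=a\big(1-\prod_{t\le T-2}(1-\xi_t/b)\big)$, so
$$\mathrm E[Z_{T-1}]\ge as/b,\qquad \operatorname{Var}[Z_{T-1}]<a^2\vartheta^{-(T-1)} .$$
The bound follows for small $\tau$. Moreover,
$$\vartheta^{-1}=1-\frac sb\Big(2-\frac{1+s}{b}\Big)<1 .$$

(b) Take $\bar p_{T-1}=\tau$ and $\bar p_{T-2}(z)=(a-z)/b$. At all dates $t\le T-3$, use the best response (4) with constant tolerance $\tau$. We have
$$\alpha_{T-2}=1-s/b,\qquad A_{T-2}=s/b^2,\qquad B_{T-2}=-aA_{T-2}.$$
For $t\le T-3$, equation (6) with $\epsilon_t=0$ divides each of $\alpha,A,B$ by $f_t=N_t/K_{t+1}>1$. These coefficients do not depend on $\tau$, and
$$\bar p_t(z)=\frac{A_{t+1}}{N_t}(a-z)+\frac{\alpha_{t+1}}{N_t}\,\tau,\qquad 0<\frac{A_{t+1}}{N_t}<\frac1{1+s}.$$

Put $\delta=1-b/(1+s)>0$. Define $a_t=a\big(1-(\delta/2)^t\big)$ for $t\le T-2$, and $a_{T-1}=a$. For $t\le T-3$ and $z\le a_t$, the position $\bar p_t(z)$ is positive. For small $\tau$ we then have, almost surely,
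$$a-z-\bar p_t(z)\xi_t\ge\delta(a-a_t)-b\alpha_{t+1}\tau/N_t\ge a-a_{t+1}.$$
Thus we have a plan, in which date $T-2$ is capped and all other dates are free.

Let $F=\prod_{t\le T-3}f_t\ge1$, so that $\alpha_0=(1-s/b)/F$ and $A_0=s/(b^2F)$. As $\tau\downarrow0$, the mean of $Z_T$ tends to $a(1-\alpha_0)>0$ and its variance tends to $a^2A_0$. Hence
$$\mathrm{SR}^2\longrightarrow\frac{b^2}{s}\,F\Big(1-\frac{1-s/b}{F}\Big)^2\ge\max\Big\{sF,\ \frac{b^2}{s}(F-2)\Big\}. \tag{C.1}$$

To estimate $F$, put $\nu_t=A_t/\alpha_t^2$. Then
$$\nu_{T-2}=\frac{s}{(b-s)^2},\qquad f_t=1+\frac{s\nu_{t+1}}{1+\nu_{t+1}},\qquad \nu_t=f_t\nu_{t+1}.$$
It follows that
$$\frac{1+s}{f_t}=1+\frac{s}{1+(1+s)\nu_{t+1}}=1+\frac1{\nu_{t+1}}-\frac1{\nu_t}\le\exp\Big(\frac1{\nu_{t+1}}-\frac1{\nu_t}\Big).$$
Multiplying over $t\le T-3$ gives
$$F\ge(1+s)^{T-2}\exp\Big(\frac1{\nu_0}-\frac1{\nu_{T-2}}\Big)>\Phi_T .$$
The last inequality is strict, so (C.1) proves the claim for all sufficiently small $\tau>0$. $\square$

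## References

[1] D. Li and W. L. Ng, "Optimal dynamic portfolio selection: multiperiod mean-variance formulation," *Mathematical Finance*, vol. 10, no. 3, pp. 387–406, 2000.

[2] R. H. Strotz, "Myopia and inconsistency in dynamic utility maximization," *Review of Economic Studies*, vol. 23, no. 3, pp. 165–180, 1955.

[3] S. Basak and G. Chabakauri, "Dynamic mean-variance asset allocation," *Review of Financial Studies*, vol. 23, no. 8, pp. 2970–3016, 2010.

[4] T. Björk and A. Murgoci, "A theory of Markovian time-inconsistent stochastic control in discrete time," *Finance and Stochastics*, vol. 18, no. 3, pp. 545–592, 2014.

[5] T. Björk, A. Murgoci, and X. Y. Zhou, "Mean-variance portfolio optimization with state-dependent risk aversion," *Mathematical Finance*, vol. 24, no. 1, pp. 1–24, 2014.

[6] H. Wu, "Time-consistent strategies for a multiperiod mean-variance portfolio selection problem," *Journal of Applied Mathematics*, vol. 2013, Article ID 841627, 2013.

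[7] Y. Hu, H. Jin, and X. Y. Zhou, "Time-inconsistent stochastic linear-quadratic control," *SIAM Journal on Control and Optimization*, vol. 50, no. 3, pp. 1548–1572, 2012.

[8] L. Wang and Z. Chen, "Nash equilibrium strategy for a DC pension plan with state-dependent risk aversion: a multiperiod mean-variance framework," *Discrete Dynamics in Nature and Society*, vol. 2018, 2018.

[9] P. M. van Staden, D.-M. Dang, and P. A. Forsyth, "Practical investment consequences of the scalarization parameter formulation in dynamic mean-variance portfolio optimization," *International Journal of Theoretical and Applied Finance*, vol. 24, 2021.

[10] P. M. van Staden, D.-M. Dang, and P. A. Forsyth, "On the distribution of terminal wealth under dynamic mean-variance optimal investment strategies," *SIAM Journal on Financial Mathematics*, vol. 12, no. 2, pp. 566–603, 2021.

[11] A. Bensoussan, K. C. Wong, and S. C. P. Yam, "A paradox in time-consistency in the mean-variance problem?" *Finance and Stochastics*, vol. 23, pp. 173–207, 2019.

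[12] X. Cui, D. Li, S. Wang, and S. Zhu, "Better than dynamic mean-variance: time inconsistency and free cash flow stream," *Mathematical Finance*, vol. 22, no. 2, pp. 346–378, 2012.

[13] X. Cui, X. Li, D. Li, and Y. Shi, "Time consistent behavioral portfolio policy for dynamic mean-variance formulation," *Journal of the Operational Research Society*, vol. 68, no. 12, pp. 1647–1660, 2017.

[14] L. E. Dubins and L. J. Savage, *How to Gamble If You Must: Inequalities for Stochastic Processes*, McGraw-Hill, 1965.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
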